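# PSEUDOLINEAR FRACTIONAL FUNCTIONS OF ARBITRARY DEGREE – THE TANGENT HYPERPLANE APPROACH

Claude

*Autonomous unpublished manuscript*

*MSC 2020:* 90 C 26, 90 C 32, 52 C 35

*Keywords:* Fractional programming, rational function, pseudolinearity, hyperplane arrangement.

**Abstract:** We study a polynomial divided by a product of real powers of polynomials on an open convex set. Local pseudolinearity at an explicit finite number of nonstationary points with different values (different absolute values, if some exponent is not an integer) forces such a function to depend on one linear fractional function only. This yields all pseudolinear functions of the class. For rational functions of degree $d\ge2$, $3d-2$ points suffice. If the homogenized denominator is divisible by the $k$-th power of a linear form and $k>d/3$, the exact number is $2d-k$. Komlósi's three-point and two-point theorems correspond to $d=2$, $k=1,2$.

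## 1. Introduction

Since the work of Martos [14] on linear fractional programming, pseudolinearity has been the standard condition under which methods of linear programming carry over to nonlinear objectives; see also [7, 11].

**Definition 1.** A differentiable function $f$ on a convex set $X\subseteq R^n$ is *pseudolinear* if $\nabla f(y)^T(x-y)$ has the same sign as $f(x)-f(y)$ whenever $x,y\in X$ and $f(x)\ne f(y)$.

The explicit characterizations in this literature concern low degrees. A quadratic over an affine function was treated by R. Cambini and Carosi [5], Rapcsák [16], and Rapcsák and Ujvári [17]. A quadratic over the square of an affine function was treated by Carosi and Martein [6]. Komlósi [12] found that the normal forms in these two classes already follow from *local* pseudolinearity at three, respectively two, nonstationary points with different values. He also introduced the ratio of two general quadratics, but did not settle that case.

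The purpose of this paper is to remove the restrictions on the degree and on the denominator. Th. 1 gives a finite test for a polynomial over any product of real powers of polynomials, and Th. 2 derives the global characterization. For rational functions of degree $d\geq 2$ whose homogenized denominator contains the $k$-th power of a linear form, Th. 3 shows that the exact number of points is $2d-k$ when $3k>d$. Th. 4 gives linear bounds in the remaining range, and these are exact for $k\le1$ and $d=2,3,4,6$ when the points may lie anywhere in the domain. The other exact values are not determined here.

For rational functions the question is related to counting reducible members of a pencil. Ruppert [18] proved that a pencil of plane curves of degree $d$ with irreducible general member has at most $d^2-1$ reducible members (see also [4]). He gave complex pencils in which $3(d-1)$ members contain a line. His bound leads to a test with quadratically many points. Counts based on the Euler characteristic, as in [8, 19], use assumptions on the singularities or base points that are not available here. We argue instead with the incidences of the tangent hyperplanes, adapting an argument of de Borbon and Panov [3].

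## 2. Local analysis of pseudolinearity – the tangent hyperplane approach

**Definition 2** [11]**.** A differentiable function $f$ is *locally pseudolinear* at $x_0$ if
$$\operatorname{sign}\big(f(x)-f(x_0)\big)=\operatorname{sign}\nabla f(x_0)^T(x-x_0)$$
for all $x$ near $x_0$. If moreover $\nabla f(x_0)\neq0$, we call $x_0$ a *test point*.

**Proposition 1** [11, 12]**.** *A differentiable function on an open convex set is pseudolinear exactly when it is locally pseudolinear everywhere. In that case it is constant or has no stationary point.*

For a smooth function, a nonstationary point $x_0$ is a test point if and only if $f$ is constant near $x_0$ on some hyperplane through $x_0$. Necessity is clear. For sufficiency write $f-f(x_0)=lg$, where the affine function $l$ defines the hyperplane, $g$ is smooth and $g(x_0)\ne0$.

Throughout the paper $f$ is a nonconstant function of the form
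$$f(x)=\frac{p(x)}{q_1(x)^{\lambda_1}\cdots q_s(x)^{\lambda_s}},\qquad x\in X. \tag{1}$$
Here $X\subseteq R^n$ is open, $s\ge0$, and $p$ is a real polynomial. The $q_j$ are pairwise nonproportional irreducible real polynomials that do not divide $p$ and have no zero on $X$. The exponents $\lambda_j$ are nonzero reals of either sign. We speak of the *integral case* if all of them are integers. Otherwise we require $q_j>0$ on $X$.

Let $z=(z_0,x)\in R^{n+1}$, and let the forms $P,Q_j$ be the homogenizations of $p,q_j$. Put
$$Q_0=z_0,\qquad \lambda_0=\deg p-\sum_{j\ge1}\lambda_j\deg q_j,\qquad J=\{j\geq 0:\lambda_j\neq0\},$$
and define
$$F=\frac{P}{\prod_{j\in J}Q_j^{\lambda_j}}\ \text{ in the integral case},\qquad F=\frac{|P|}{\prod_{j\in J}|Q_j|^{\lambda_j}}\ \text{ otherwise}.$$
Then $F$ is homogeneous of degree zero, and $F(1,x)$ equals $f(x)$, respectively $|f(x)|$. Set
$$S=\prod_{j\in J}Q_j,\qquad T=\prod_{\lambda_j>0}Q_j,\qquad \sigma=\deg P+\deg S,\qquad \tau=\deg T. \tag{2}$$
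The function $F$ is defined and continuous where $T\ne0$. Since $\sum_{j\in J}\lambda_j\deg Q_j=\deg P$ and $f$ is not constant, we have $\tau\ge1$.

The *rank* $r(f)$ is the least number of linear forms in which $P$ and all $Q_j$, $j\in J$, can be written as polynomials. With $\partial_w$ denoting the directional derivative,
$$r(f)=\operatorname{codim}K,\qquad K=\{w\in R^{n+1}:\partial_wP=0,\ \partial_wQ_j=0\ (j\in J)\}.$$
Thus $r(f)$ is the rank of a matrix read off from the coefficients.

**Lemma 1.** *Let $g_1,\dots,g_N$ be pairwise nonproportional irreducible polynomials and let $\mu_i\in R$. If $\sum_i\mu_i\,\partial_wg_i/g_i$ vanishes on a nonempty open set, then $\mu_i\,\partial_wg_i=0$ for every $i$.*

**Proof.** Clearing the denominators shows that $g_i$ divides $\mu_i\,\partial_wg_i$, which has smaller degree. $\Diamond$

Where $PS\neq0$ we have $\partial_w\log|F|=W_w/(PS)$, with
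$$W_w=S\,\partial_wP-P\sum_{j\in J}\lambda_j\frac{S}{Q_j}\,\partial_wQ_j .$$
This is a form of degree $\sigma-1$, possibly zero. Lemma 1, applied to the irreducible factors of $PS$, gives
$$w\in K\iff W_w=0\iff \partial_wF=0\ \text{ wherever } PS\ne0. \tag{3}$$

**Definition 3.** Let $h\neq0$ be a linear form. We call $H=\{z:h(z)=0\}$ a *level hyperplane* with *value* $c$ if $S$ does not vanish identically on $H$ and $F=c$ on $H\cap\{S\neq0\}$.

By continuity, $F=c$ then holds on all of $H\cap\{T\ne0\}$. The next lemma turns local information into global information.

**Lemma 2.** *If $x_0$ is a test point, then $h(z)=\nabla f(x_0)^T(x-z_0x_0)$ defines a level hyperplane $H$ with value $c=F(1,x_0)$.*

**Proof.** By homogeneity, $F=c$ on a neighborhood of $(1,x_0)$ in $H$. In the integral case this is an identity of rational functions, so it extends over $H$.

Consider the other case. If $c=0$, then $P$ vanishes on $H$ and we are done. If $c\ne0$, factor the restrictions of $P$ and the $Q_j$ to $H$. On $H\cap\{PS\neq0\}$ we get $F=C\prod_i|g_i|^{\mu_i}$, where the $g_i$ are pairwise nonproportional irreducible forms on $H$. Lemma 1 gives $\mu_i\,\partial_wg_i=0$ for all $w\in H$. No $g_i$ is constant, so all $\mu_i$ vanish. Hence $F$ is constant on $H\cap\{PS\ne0\}$, and by continuity on $H\cap\{S\neq0\}$. $\Diamond$

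**Lemma 3.** *Let $h_1,\dots,h_m$ define distinct level hyperplanes $H_i$, and let $\rho=\dim\operatorname{Lin}\{h_1,\dots,h_m\}$. Then $\rho\le r(f)$. If $m\ge\sigma$, then $\rho=r(f)$.*

**Proof.** Suppose $w\in K\setminus H_i$. Every point can be moved along $w$ into $H_i$ without changing $P$ or any $Q_j$, $j\in J$. Hence $F$ is constant, and $K=R^{n+1}$ by (3). This contradicts $\tau\ge1$. So $K\subseteq\bigcap_iH_i$, and $\rho\le r(f)$.

Now let $w\in\bigcap_iH_i$. We claim that $W_w$ vanishes on each $H_i$. If $P$ vanishes on $H_i$, then so does $\partial_wP$, and the claim follows. Otherwise $F$ is a nonzero constant on the dense subset $H_i\cap\{PS\neq0\}$, and $\partial_w\log|F|=0$ there. Thus $h_1\cdots h_m$ divides $W_w$. For $m\geq\sigma$ this forces $W_w=0$, so $w\in K$ by (3). $\Diamond$

Divisibility arguments of this kind are familiar from the study of invariant lines of vector fields [15].

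It remains to bound $\rho$. We need a known result of matrix algebra, due to Barthe and Forster, and include a proof for completeness.

**Proposition 2** [1, 9]**.** *Let $v_i$, $i\in I$, be nonzero vectors in $R^e$, with $|I|=\theta e>0$. Suppose that every subspace $Y\neq0,R^e$ contains $v_i$ for fewer than $\theta\dim Y$ indices $i$. Then, after an invertible linear transformation, the vectors $u_i=v_i/\|v_i\|$ satisfy $\sum_iu_iu_i^T=\theta E$, where $E$ is the identity matrix.*

**Proof.** Minimize $\Psi(M)=\sum_i\log v_i^TMv_i$ over positive definite matrices of determinant 1. Take a minimizing sequence, with eigenvalues $\mu_1\ge\dots\ge\mu_e$, whose orthonormal eigenvectors converge to $y_1,\dots,y_e$.

Let $a(i)$ be the least $a$ with $v_i^Ty_a\ne0$. Eventually $v_i^TMv_i\ge\delta\mu_{a(i)}$ for a fixed $\delta>0$. The number $N_a$ of indices with $a(i)\le a$ counts the vectors outside $\operatorname{Lin}\{y_{a+1},\dots,y_e\}$, so $N_a>\theta a$ for $1\le a<e$. Summation by parts, together with $\sum_a\log\mu_a=0$, gives
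$$\Psi(M)\ge|I|\log\delta+\sum_{a<e}(N_a-\theta a)\log\frac{\mu_a}{\mu_{a+1}}.$$
The eigenvalue ratios are therefore bounded, and the minimum is attained at some $M$.

Replacing $v_i$ by $M^{1/2}v_i$, we may assume $M=E$. Differentiating along $\exp(tZ)$ gives $\sum_iu_i^TZu_i=0$ for every symmetric $Z$ of trace zero. Hence $\sum_iu_iu_i^T$ is a multiple of $E$, and its trace is $\theta e$. $\Diamond$

For $\rho=3$ the following lemma is Han's weak Dirac theorem [10], which rests on Langer's inequality [13]. For arbitrary $\rho$, under a stability assumption, it follows from [2] and [3, Cor. 4.1]. The proof below is that of [3], preceded by a passage to a quotient space which removes the assumption.

**Lemma 4.** *Let $h_1,\dots,h_m$ be pairwise nonproportional nonzero vectors spanning a real space $V$ of dimension $\rho\ge3$. Let $\nu_i$ be the number of distinct planes $\operatorname{Lin}\{h_i,h_j\}$, $j\ne i$. Then*
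$$\max_i\nu_i\ge\Big(1-\frac2\rho\Big)m+1 .$$

**Proof.** For a subspace $U\ne V$ put
$$\theta(U)=\frac{|\{i:h_i\notin U\}|}{\rho-\dim U}.$$
Choose a minimizer $U$ of largest dimension, and write $\theta=\theta(U)$ and $I=\{i:h_i\notin U\}$. Then $\theta\le\theta(0)=m/\rho$.

If $U\subsetneq U'\subsetneq V$, then $\theta(U')>\theta$. So $U'$ contains $h_i$ for fewer than $\theta\dim(U'/U)$ indices $i\in I$. Prop. 2 therefore applies to the images of these vectors in $V/U$. The resulting unit vectors satisfy $\sum_{j\in I}(u_i^Tu_j)^2=\theta$, whence
$$\sum_{i,j\in I,\ i\neq j}(u_i^Tu_j)^2=(\theta-1)|I|. \tag{4}$$

Let $L$ be a plane containing $\kappa_L\ge2$ of the vectors $h_i$, of which $\kappa'_L$ have index in $I$. We claim that
$$\sum_{\substack{i,j\in I,\ i\ne j\\ h_i,h_j\in L}}(u_i^Tu_j)^2\ \ge\ \tfrac12\,\kappa'_L(\kappa_L-2). \tag{5}$$

(a) If $L\cap U=0$, then $\kappa'_L=\kappa_L$. The sum of the corresponding matrices $u_iu_i^T$ has rank at most 2 and trace $\kappa_L$. Its square thus has trace at least $\kappa_L^2/2$. Removing the diagonal terms gives (5).

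(b) If $\dim(L\cap U)=1$, then $\kappa'_L\ge\kappa_L-1$ and the corresponding $u_i$ agree up to sign. The left side is $\kappa'_L(\kappa'_L-1)\ge\kappa'_L(\kappa_L-2)$.

(c) If $L\subseteq U$, both sides vanish.

Every pair of vectors lies in exactly one plane, and $\sum_{L\ni h_i}(\kappa_L-2)=m-1-\nu_i$. Summing (5) over $L$ and using (4), we obtain
$$\sum_{i\in I}(m-1-\nu_i)\le2(\theta-1)|I|.$$
So some $i$ has $\nu_i\ge m+1-2\theta\ge m+1-2m/\rho$. $\Diamond$

## 3. Pseudolinearity of fractional functions

### 3.1. The finite test

**Theorem 1.** *Let $f$ be given by* (1)*, and $\sigma,\tau$ by* (2)*. Suppose that $f$ has $m$ test points with different values (different absolute values, if some exponent is not an integer). Let $\rho$ be the dimension of the span of the corresponding forms $h_i$ of Lemma 2.*

(i) *If $\rho\ge3$, then $m\le\dfrac{\rho}{\rho-2}(\tau-1)$.*

(ii) *If $m\ge\max\{\sigma,\,3\tau-2\}$, then $r(f)\le2$.*

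(iii) *If $m\ge\max\{\sigma,\,2\tau-1\}$, then $r(f)\le3$.*

*The same statements hold for any $m$ level hyperplanes with different values.*

**Proof.** By Lemma 2 it is enough to consider level hyperplanes $H_1,\dots,H_m$ with different values.

(i) For $i\ne j$ the form $T$ vanishes on $H_i\cap H_j$, since otherwise $F$ would take two values at one point. The restriction of $T$ to $H_i$ is a nonzero form of degree $\tau$, so it vanishes on at most $\tau$ hyperplanes of $H_i$. The subspaces $H_i\cap H_j$ correspond bijectively to the planes $\operatorname{Lin}\{h_i,h_j\}$. Hence $\nu_i\le\tau$ for every $i$, and Lemma 4 gives the inequality.

(ii), (iii) Lemma 3 gives $r(f)=\rho$. By (i), $\rho\ge3$ implies $m\le3\tau-3$, and $\rho\ge4$ implies $m\le2\tau-2$. $\Diamond$

The sizes of the exponents do not enter. For example, four points are enough for a quadratic divided by any real power of an affine function.

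**Example 1.** *Equality occurs in* (i) *for every $\rho\ge3$.* On $R^{\rho+1}$ put $\omega_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ and
$$f=\frac{\sum_a4^a\omega_a}{\sum_a2^a\omega_a}.$$
Multiplying both sums by $\prod_{i<j}(x_i-x_j)$ shows that $\tau\le\binom\rho2$. Lagrange interpolation gives $\sum_a\omega_a=0$. Hence, for $i<j$,
$$f-(2^i+2^j)=\frac{\sum_a(2^a-2^i)(2^a-2^j)\,\omega_a}{\sum_a(2^a-2^j)\,\omega_a}.$$
Along $x_i=x_j$ the denominator has a simple pole and the numerator has none. The restriction of the numerator to this hyperplane is nonzero, because for $a\neq i,j$ only its $a$-th term has a pole along $x_a=x_i$. So a general point of $x_i=x_j$ is a test point with value $2^i+2^j$.

This gives $m=\binom{\rho+1}2$ different values, and the forms $x_i-x_j$ span a space of dimension $\rho$. Finally, $(\rho-2)m=\rho\big(\binom\rho2-1\big)$.

We now interpret the condition $r(f)\le2$ and pass to global pseudolinearity.

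**Theorem 2.** *Let $f$ be given by* (1) *and let $X$ be convex.*

(i) *If $r(f)\le2$, then*
$$f(x)=\varphi(t(x)),\qquad t(x)=\frac{l_1(x)}{l_2(x)}, \tag{6}$$
*where $l_1,l_2$ are linearly independent affine functions, $l_2>0$ on $X$, and $\varphi$ is analytic on the open interval $t(X)$.*

(ii) *$f$ is pseudolinear on $X$ if and only if $r(f)\le2$ and $\varphi'$ has no zero on $t(X)$.*

**Proof.** (i) Write $P=\tilde P(L_1,L_2)$ and $Q_j=\tilde Q_j(L_1,L_2)$, $j\in J$, with independent linear forms $L_1,L_2$. Put $l_i(x)=L_i(1,x)$. The image of $X$ under $(l_1,l_2)$ is a relatively open convex subset of $R^2$. It misses the origin, since $T(1,x)\neq0$ and $\tau\ge1$. So it lies in an open half-plane bounded by a line through the origin, and after a change of basis $l_2>0$ on $X$. By homogeneity the powers of $l_2$ cancel, and (6) holds with
$$\varphi(t)=\tilde P(t,1)\Big/\prod_{j\in J}\tilde Q_j(t,1)^{\lambda_j}.$$
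Moreover,
$$\nabla t(y)^T(x-y)=\frac{l_2(x)}{l_2(y)}\big(t(x)-t(y)\big). \tag{7}$$
As $t$ is not constant, its gradient never vanishes, and $t(X)$ is open.

(ii) *Necessity.* By Prop. 1 every point of $X$ is a test point. Since $|f|$ takes infinitely many values, Th. 1 gives $r(f)\le2$. From $0\ne\nabla f=\varphi'(t)\nabla t$ we get $\varphi'\neq0$.

*Sufficiency.* The function $\varphi$ is strictly monotone. By (7), $\varphi'(t(y))\nabla t(y)^T(x-y)$ has the sign of $\varphi(t(x))-\varphi(t(y))$. $\Diamond$

**Remark.** On a convex set without stationary points, the finitely many points of Th. 1 (ii) thus certify pseudolinearity. The conclusion does not extend to all algebraic functions. The function $u+\sqrt{u^2-v}$ is pseudolinear on $v<0$, but its level lines $v=2cu-c^2$ are tangents of a parabola, so it is not of the form (6).

### 3.2. The exact number of points for rational functions

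A rational function in lowest terms has *degree* $d$ if the larger of the degrees of its numerator and denominator is $d$. Then
$$F=A/B,$$
where $A,B$ are coprime forms of degree $d$. We take the $q_j$ in (1) to be the irreducible factors of the denominator. Then $T$ is the product of the distinct irreducible factors of $B$, and
$$\tau\le d,\qquad\sigma\le d+\tau. \tag{8}$$

For $d\ge2$ and $0\le k\le d$, consider the rational functions of degree $d$, in any number of variables, for which $B$ is divisible by the $k$-th power of a real linear form. Let $N(d,k)$ be the least $m$ such that, within this class, $m$ test points with different values imply $r(f)\le2$. The points may lie anywhere in the domain of $f$.

The two classes studied in [12] have $(d,k)=(2,1)$ and $(2,2)$. The numbers three and two in Theorems 5 and 6 of that paper are instances of one formula.

**Theorem 3.** *For all $d\ge2$ and $0\le k\le d$ one has $N(d,k)\ge2d-k$, even if the points must lie in an open convex set on which the denominator is positive. If $3k>d$, then*
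$$N(d,k)=2d-k .$$

In particular, if the numerator has degree $d\ge2$ and the denominator has degree $e<2d/3$, the exact number of points is $d+e$.

**Proof.** *Upper bound.* Let $3k>d$ and $B=\ell^kG$, with $\ell$ linear. Suppose that there are $m=2d-k$ test points with different values $c_i$. By Lemma 2, $A-c_iB$ vanishes on $H_i=\{h_i=0\}$, while $B$ does not vanish identically there. In particular $h_i$ is not proportional to $\ell$.

Group the $h_i$ into classes according to the plane $\operatorname{Lin}\{h_i,\ell\}$, and let $m_1,m_2,\dots$ be the sizes of the classes. After scaling, the members of one class have the form $h_i=u-a_i\ell$, with a common linear form $u$ and different numbers $a_i$. We first show that
$$\sum_\alpha\min\{m_\alpha,k\}\le d. \tag{9}$$

Select $\kappa=\min\{m_\alpha,k\}$ members of class $\alpha$. Let $\psi$ be the polynomial of degree less than $\kappa$ with $\psi(a_i)=c_i$ for these members. Then $\ell^k\psi(u/\ell)$ is a form divisible by $\ell$. The form
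$$A-\ell^k\psi(u/\ell)\,G$$
vanishes on the selected hyperplanes, so it is divisible by the product of the selected $u-a_i\ell$. Restricting to $\ell=0$, we see that $u^\kappa$ divides the restriction of $A$. This restriction is nonzero, since $A$ and $B$ are coprime. Different classes give nonproportional restrictions of $u$, and (9) follows.

Suppose that there are at least two classes. Fix class $\alpha$ and a hyperplane $H_j$ from another class. For each $H_i$ of class $\alpha$ we have $A=c_iB=c_jB$ on $H_i\cap H_j$, so $B$ vanishes there. Since $h_i,h_j,\ell$ are independent, it is $G$ that vanishes on $H_i\cap H_j$. These intersections are $m_\alpha$ distinct hyperplanes of $H_j$, and $G$ is not identically zero on $H_j$. Hence
$$1\le m_\alpha\le d-k .$$
By (9) and $3k>d$, at most two classes have more than $k$ members. Consequently
$$m\le d+2\max\{d-2k,\,0\}=\max\{3d-4k,\ d\}<2d-k,$$
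where the last step uses $3k>d$ and $k<d$. This is a contradiction.

So there is one class, with plane $\operatorname{Lin}\{u,\ell\}$. If $u(w)=\ell(w)=0$, then
$$G\,\partial_wA-A\,\partial_wG=\ell^kG^2\,\partial_wF$$
is a form of degree $2d-k-1$ vanishing on $2d-k$ hyperplanes. It is therefore zero, and $w\in K$ by (3). Thus $r(f)\le2$.

*Lower bound.* We construct functions of two variables $u,v$ with $2d-k-1$ test points of different values and with rank 3. Put $b(u)=(u+1)\cdots(u+d-1)$.

For $k<d$ put $g(u)=(u-1)\cdots(u-d+k)$ and
$$f(u,v)=\frac{\varepsilon+v\,b(u)}{v+g(u)}=b(u)-\frac{b(u)g(u)-\varepsilon}{v+g(u)} .$$
The fraction is in lowest terms, it has degree $d$, and $z_0^k$ divides $B$. For small $\varepsilon>0$ the polynomial $bg-\varepsilon$ has $2d-k-1$ simple real roots $u_i$. On the line $u=u_i$ we have $f=b(u_i)$.

As $\varepsilon\to0$, $d-k$ of these values tend to the different positive numbers $b(1),\dots,b(d-k)$. The others equal $\varepsilon/g(u_i)$, where the $g(u_i)$ tend to the different nonzero numbers $g(-1),\dots,g(1-d)$. So all the values differ when $\varepsilon$ is small. Further,
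$$f'_u(u_i,v)=b'(u_i)-\frac{(bg)'(u_i)}{v+g(u_i)}$$
vanishes for at most one $v$. Hence each of the lines contains a test point in $X=\{|u|<d+1,\ v>v_0\}$. For large $v_0$ the denominator is positive on $X$.

For $k=d$ take $f=u+v\,b(u)$. The lines $u=-1,\dots,1-d$ contain $d-1$ test points with different values.

In both cases $K$ lies in every level hyperplane, by the proof of Lemma 3. In the first case there are at least two of these, and in the second $K$ also lies in $\{z_0=0\}$. So $K$ is contained in the $v$-axis. Since $f$ depends on $v$, we get $K=0$ and $r(f)=3$. $\Diamond$

Outside the range $3k>d$, configurations with several classes can be larger.

**Theorem 4.** *Let $d\ge2$.*

(i) *$N(d,0)\le3d-2$ and $N(d,1)\le3d-3$. For $2\le k\le d/3$ one has $N(d,k)\le3(d-k)+1$.*

(ii) *For $d=2,3,4,6$ one has $N(d,0)=3d-2$ and $N(d,1)=3d-3$.*

(iii) *A rational function of degree $d$ with $2d$ test points of different values has rank at most 3.*

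**Proof.** Statement (iii) and the first bound in (i) follow from Th. 1 and (8). The third bound follows in the same way, using $\tau\le d-k+1$.

For the second bound, let a linear form $\ell$ divide $B$, and take $3d-3$ test points with different values $c_i$. Choose $c$ different from all $c_i$ and put $F^*=B/(A-cB)$. After a linear change of $z$, we may assume that $z_0$ divides neither of these two forms. Then $F^*$ has $3d-2$ level hyperplanes with different values: the $H_i$, with values $1/(c_i-c)$, and $\{\ell=0\}$, with value 0. By Th. 1 its rank is at most 2. By (3), $F$ and $F^*$ have the same space $K$.

(ii) For $d=2$ use Th. 3. For $d=3,4,6$ we use real counterparts of Ruppert's pencils [18]; the case $d=3$ is his example. Consider on $R^3$ the form $\Gamma$ of degree $d$ given by
$$x_1x_2x_3,\qquad x_1^4+x_2^4+x_3^4,\qquad(\gamma^2x_1^2-x_2^2)(\gamma^2x_2^2-x_3^2)(\gamma^2x_3^2-x_1^2),$$
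respectively, where $\gamma=(1+\sqrt5)/2$. These forms are invariant under the reflections in the 6, 9 and 15 mirror planes of a regular tetrahedron, cube and icosahedron. In each case there are $3d-3$ mirrors.

The form $\Gamma$ is not constant on the unit circle of any mirror. By symmetry it suffices to check $x_1=x_2$ for the first two forms and $x_3=0$ for the last two, and there it is immediate.

For $a\in R^3$ let $P_a(x)=\det(a,x,\nabla\Gamma(x))$, a form of degree $d$ depending linearly on $a$. Fix a mirror, and take positively oriented orthonormal coordinates $(y,\eta)\in R^2\times R$ in which it is $\eta=0$. Then $\Gamma=\Gamma_0(y)+\eta^2\Gamma_2(y)+O(\eta^4)$. For $a=(a',\alpha)$ this gives
$$P_a=\alpha D(y)+\eta\det(a',Y(y))+O(\eta^2), \tag{10}$$
where
$$D=\det(y,\nabla\Gamma_0),\qquad Y=2\Gamma_2\,y-\nabla\Gamma_0 .$$
Since $\Gamma_0$ is not constant on the circle, $D\not\equiv0$. Since $\det(y,Y)=-D$, also $Y\not\equiv0$. So $\det(a',Y)\equiv0$ for at most one direction $a'$ in the mirror. Call such a direction exceptional.

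Choose independent $a,b$ such that $b$ lies in no mirror, and $\operatorname{Lin}\{a,b\}$ contains no exceptional direction and no intersection line of two mirrors. For the $i$-th mirror there is a unique $c_i$ with $a-c_ib$ in that mirror, and the $c_i$ are different. Put $f=P_a/P_b$. By (10),
$$f-c_i=P_{a-c_ib}/P_b$$
has a simple zero along the $i$-th mirror. So $f$ has $3d-3$ test points with different values, and $\rho=3$. Th. 1 (i) forces $\tau\ge d$, so $f$ has degree exactly $d$. Lemma 3 gives $r(f)\ge3$. Hence $N(d,0)\ge3d-2$.

Finally, $1/(f-c_1)$ has the same degree and rank. Its denominator has a linear factor, and it keeps $3d-4$ of the test points. Hence $N(d,1)\ge3d-3$. $\Diamond$

**Remark.** Since $N(3,1)=6$, the condition $3k>d$ in Th. 3 cannot be replaced by $3k\ge d$. The two theorems determine $N(d,k)$ completely for $d\le4$:

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
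|---|---|---|---|---|---|
| $d=2$ | 4 | 3 | 2 | | |
| $d=3$ | 7 | 6 | 4 | 3 | |
| $d=4$ | 10 | 9 | 6 | 5 | 4 |

For $d=5$ and $d\ge7$ we have proved only $2d\le N(d,0)\le3d-2$.

### 3.3. Quadratic fractional functions

We return to the general class introduced in [12, (11)]. Write it as
$$f(x)=\frac{\hat x^TM_1\hat x}{\hat x^TM_2\hat x},\qquad\hat x=(1,x),\quad x\in X, \tag{11}$$
where $M_1,M_2$ are symmetric of order $n+1$, $X$ is open and convex, and the denominator is positive on $X$. If the two quadratic forms have a common factor, then $f$ is linear fractional or constant. We therefore assume that they are coprime.

**Theorem 5.** *For $f$ in* (11) *with coprime quadratic forms, the following are equivalent:*

(i) *$f$ has four test points with different values;*

(ii) $\operatorname{rank}[\,M_1\ \ M_2\,]\le2$*;*

(iii) *with a linear fractional function $t=t(x)$ as in* (6)*,*
$$f=\frac{\beta_2t^2+\beta_1t+\beta_0}{\gamma_2t^2+\gamma_1t+\gamma_0}.$$

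*The function $f$ is pseudolinear on $X$ if and only if these conditions hold and*
$$(\beta_2\gamma_1-\beta_1\gamma_2)t^2+2(\beta_2\gamma_0-\beta_0\gamma_2)t+\beta_1\gamma_0-\beta_0\gamma_1\ne0\quad\text{on }t(X).$$

**Proof.** Here $K=\ker M_1\cap\ker M_2$, so the rank in (ii) is $r(f)$. Thus (i) implies (ii) by Th. 4, and (ii) implies (iii) by the proof of Th. 2. Under (iii), every $x$ with $\varphi'(t(x))\neq0$ is a test point, which gives (i). The last assertion is Th. 2 (ii), since the displayed polynomial is the numerator of $\varphi'$. $\Diamond$

**Remark.** In the plane, the number four reflects the classical fact that a pencil of conics with a nonsingular member has at most three singular members. Three points are not enough. On $v>1$ the function $uv/(u^2+v-1)$ has rank 3, although $(-1,3)$, $(0,3)$, $(1,3)$ are test points with values $-1,0,1$.

The earlier normal forms follow from Th. 3. For a quadratic over $b^Tx+\beta$, with $b\neq0$ and the fraction in lowest terms, three test points with different values make the numerator a polynomial in $b^Tx$. Hence
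$$f=\hat\alpha\,b^Tx+\hat\beta+\frac{\hat\gamma}{b^Tx+\beta},$$
as in [5, 12]. (When the Hessian of the numerator has rank one, [12, Th. 4] needs only two points.) For a quadratic over $(c^Tx+\gamma)^2$, two test points with different values make $f$ a polynomial of degree at most two in $l(x)/(c^Tx+\gamma)$, with $l$ affine; compare [6] and [12, Th. 6].
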